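\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Xo}{X_{obs(m)}}
\newcommand{\dG}{\delta_{\mathrm G}}
\newcommand{\dU}{\delta_{\mathrm U}}
\newcommand{\dE}{\delta_{\mathrm E}}
\newcommand{\dP}{\delta_{\mathrm{fit}}}
\newcommand{\kG}{\kappa_{\mathrm G}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\kl}{kl}

\title{How Well Pattern-by-Pattern Works:\\ Sharp Bounds for Logistic Models with Missing Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
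\maketitle

\begin{abstract}
A logistic model ceases to be logistic once some of its inputs are missing. The Pattern-by-Pattern strategy (PbP) nevertheless fits a logistic regression on each missingness pattern. Muller, Scornet and Josse showed that, under a Gaussian Pattern Mixture Model (GPMM), some logistic predictor lies uniformly within about $0.035$ of the Bayes probabilities. We determine the optimal bound, about $0.0095$. We also show that the best error is nondecreasing in the variance $v$ of the unobserved part of the score and is at most $\gamma v$, with an optimal constant $\gamma\simeq0.0066$. We then remove the Gaussian assumption. For every independent log-concave residual the error is at most $0.1$, and the exponential distribution is the exact worst case. Finally, we study the predictor that maximum likelihood actually selects. On a GPMM pattern with balanced classes, its limit has uniform error at most about $0.0227$, which is again optimal, and it classifies like the Bayes rule. On every misspecified pattern with unbalanced classes it predicts the minority class too often, yet its excess log-loss never exceeds a constant close to $0.00145$.
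\end{abstract}

\section{Introduction}

A classifier trained on real data must often predict from incomplete inputs. Knowing the complete-data model does not solve this problem, because the optimal prediction averages that model over the unobserved coordinates, and the average changes with the missingness pattern. The Pattern-by-Pattern (PbP) strategy responds by training a separate model for each pattern.

For linear regression with Gaussian inputs, each of these models is well specified \citep{lemorvan2020,ayme2022}. For logistic regression this fails, even when the inputs are independent and Missing Completely at Random (MCAR) \citep{lobo2024}. \citet{muller2025} showed that the failure is mild under a Gaussian Pattern Mixture Model (GPMM), a class that includes some Missing Not at Random (MNAR) mechanisms. Let $\sigma$ be the sigmoid, $\Phi$ the standard normal distribution function, and $\varepsilon(t)=\Phi(t)-\sigma(t\sqrt{8/\pi})$. Their main theorem gives, on each pattern, a logistic predictor within $2\|\varepsilon\|_\infty\simeq0.035$ of the Bayes probabilities.

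That theorem leaves three questions. Its bound is the same whether the missing inputs matter greatly or not at all, so what is the true size of the error? Does a guarantee survive without normality? And since its predictor is built from the true parameters, what can be said of the predictor that PbP learns from data?

\paragraph{Contributions}
We answer each question with optimal constants, collected in Table~\ref{tab:summary}. Under a GPMM, we lower the bound of \citet{muller2025} by a factor of about $3.7$ and prove that no logistic predictor can do better. We also show that the best error has order $\min(v,1)$, where $v$ is the conditional variance of the score given the observed inputs. Beyond normality, we find the exact worst case for symmetric log-concave, log-concave and arbitrary independent residuals. This covers logistic self-masking of independent log-concave inputs, an MNAR mechanism outside the GPMM. For the maximum likelihood PbP estimator, we bound the limiting error and characterize when it attains the Bayes classification risk under a GPMM.

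\begin{table}[ht]
\centering
\caption{Exact worst-case errors on a pattern. Each constant is defined by a formula in Section~\ref{sec:theory}, and the decimals are numerical evaluations of these formulas.}
\label{tab:summary}
\small
\begin{tabular}{llll}
\toprule
Quantity & Setting & Worst case & Result\\
\midrule
Uniform error, best logistic predictor & GPMM & $\dG\simeq0.0095$ & Theorem~\ref{th:gauss}\\
 & Symmetric log-concave residual & $\dU\simeq0.056$ & Theorem~\ref{th:lc}\\
 & Log-concave residual & $\dE\simeq0.098$ & Theorem~\ref{th:lc}\\
 & Arbitrary residual & $1/3$ & Theorem~\ref{th:lc}\\
\midrule
Uniform error, limit of fitted PbP & GPMM, balanced classes & $\dP\simeq0.0227$ & Theorem~\ref{th:fit}\\
 & GPMM, any class proportions & $1$ & Theorem~\ref{th:fit}\\
\midrule
Excess log-loss, limit of fitted PbP & Gaussian residual & $\kG\simeq0.00145$ & Theorem~\ref{th:kl}\\
\bottomrule
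\end{tabular}
\end{table}

\paragraph{Outline}
Section~\ref{sec:setting} fixes the notation and the assumptions. Section~\ref{sec:theory} states the results and describes a two-dimensional model in which all the constants are approached. The proofs are in Appendix~\ref{app:proofs}.

\paragraph{Related work}
Approximating a Gaussian average of the sigmoid by a rescaled sigmoid is a classical device \citep{zeger1988,mackay1992}. It replaces the sigmoid by a probit curve, integrates, and converts back. \citet{crooks2013} reports an error below $0.02$ for the scaling used by \citet{muller2025}. The smallest uniform distance between a logistic and a probit curve is $\dG\simeq0.0095$ \citep{haley1952,camilli1994}. Hence the Gaussian average is within $\dG$ of a \emph{probit} curve; see \citet{monahan1992} and \citet{li2026} for mixtures of such curves. Converting back to a \emph{logistic} curve by the triangle inequality gives $2\dG\simeq0.019$. We avoid this second error by comparing quantile functions, using the shape orderings of \citet{vanzwet1964} and \citet{barlow1975}. The comparison of log-concave tails with exponential ones comes from the same literature.

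With Gaussian inputs, a regression with the wrong link still recovers the direction of the index \citep{liduan1989}. \citet{kuchelmeister2023} study this for logistic fits to probit data, and \citet{matthews2014} give approximate formulas for the limiting coefficients when Gaussian covariates are omitted. The direction alone determines neither the fitted probabilities nor the decision threshold, and \citet{lobo2024} leave open the accuracy of the decision boundary. Other recent work on logistic regression with missing inputs concerns imputation in high dimension \citep{verchand2024} or estimation of the complete-data parameter \citep{raychoudhury2026}.

\section{Problem Setting}
\label{sec:setting}

We follow the notation of \citet{muller2025}. The input is $X\in\R^d$ and the label is $Y\in\{0,1\}$. We write $\sigma(t)=1/(1+e^{-t})$, $\logit=\sigma^{-1}$ and $\phi=\Phi'$. Throughout, $L$ and $Z$ have distribution functions $\sigma$ and $\Phi$, and are independent of each other and of all other variables.

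\paragraph{Missing data}
The mask $M\in\{0,1\}^d$ has $M_j=1$ when $X_j$ is unobserved, and $\Xo$ collects the coordinates with $m_j=0$. We only consider patterns with $\P[M=m]>0$.

\paragraph{Supervised learning}
The Bayes probability on pattern $m$ is $\eta^\star_m(x)=\P[Y=1\mid \Xo=x,M=m]$. The Bayes classifier predicts $1$ when $\eta_m^\star(x)\ge1/2$.

\begin{assumption}[Logistic model]\label{ass:logistic}
$\P[Y=1\mid X,M]=\sigma(S)$, where $S=\beta_0^\star+(\beta^\star)^\top X$.
\end{assumption}

Conditioning on $M$ makes explicit that $Y$ and $M$ are independent given $X$, which the proofs of \citet{muller2025} also use.

\begin{assumption}[GPMM]\label{ass:gpmm}
Given $M=m$, the input $X$ is Gaussian with some mean $\mu_m$ and some invertible covariance matrix $\Sigma_m$.
\end{assumption}

Some of our results need only the following weaker condition.

\begin{assumption}[Independent residual]\label{ass:res}
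For each $m$ there is an affine function $t_m(x)=\alpha_{0,m}+\alpha_m^\top x$ such that, given $M=m$, the residual $W_m=t_m(\Xo)-S$ is independent of $\Xo$.
\end{assumption}

The law of $W_m$ always means its law given $M=m$. By Gaussian conditioning, a GPMM satisfies Assumption~\ref{ass:res} with
\[
t_m(x)=\E[S\mid \Xo=x,M=m],\qquad W_m\sim\mathcal N(0,v_m),\qquad v_m=\mathrm{Var}[S\mid \Xo,M=m].
\]
Here $\alpha_{0,m}$, $\alpha_m$ and $v_m$ are the quantities $\alpha_{0,m}$, $\alpha_m$ and $\tilde\sigma_m^2$ of \citet{muller2025}. Under Assumptions~\ref{ass:logistic} and~\ref{ass:res},
\begin{equation}\label{eq:bayes}
\eta_m^\star(x)=\E[\sigma(t_m(x)-W_m)\mid M=m]=H_m(t_m(x)),
\end{equation}
where $H_m$ is the distribution function of $L+W_m$. We use this continuous version of $\eta_m^\star$. Under a GPMM, $H_m=F_{v_m}$, where $F_v$ denotes the distribution function of $L+\sqrt v\,Z$.

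\paragraph{Pattern-by-Pattern approaches}
The best uniform error of a logistic predictor on pattern $m$, and its analogue for a distribution function $H$, are
\[
\mathcal E_m=\inf_{\theta_0,\theta}\ \sup_x\big|\eta_m^\star(x)-\sigma(\theta_0+\theta^\top x)\big|,
\qquad
\Delta(H)=\inf_{a,b\in\R}\ \sup_{t\in\R}\big|H(t)-\sigma(a+bt)\big|.
\]
They are related by
\begin{equation}\label{eq:reduction}
\mathcal E_m\le\Delta(H_m),\qquad\text{with equality if }\alpha_m\ne0.
\end{equation}
For the inequality, use the predictors $\sigma(a+b\,t_m(x))$. For its converse, restrict any logistic predictor to the line $\R\alpha_m$.

Given an i.i.d.\ sample of size $n$, the PbP estimator $\widehat\eta_m$ is the unpenalized logistic regression, with intercept, fitted on the observations with $M=m$. Suppose that $\Xo$ has a finite invertible covariance matrix given $M=m$. Then the coefficients of $\widehat\eta_m$ converge almost surely to the minimizer of the population log-loss (Lemma~\ref{lem:mle}). We denote the corresponding predictor by $\bar\eta_m$.

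\section{Sharp Guarantees for the PbP Strategy}
\label{sec:theory}

\subsection{Gaussian Case: The Optimal Approximation Error}

Let
\[
\dG=\min_{c>0}\ \sup_t|\Phi(t)-\sigma(ct)|\simeq0.0095,
\qquad
\gamma=\min_{\lambda\in\R}\ \frac12\sup_t|\sigma''(t)+\lambda t\sigma'(t)|\simeq0.0066,
\]
with minimizers $c_\star\simeq1.702$ \citep{haley1952} and $\lambda_\star\simeq0.40$. Since $c_\star>\sqrt{8/\pi}$, the curves $\Phi(t)$ and $\sigma(c_\star t)$ cross at some $t>0$. Let $p_\star\simeq0.887$ be their common value there.

\begin{theorem}\label{th:gauss}
Suppose that Assumptions~\ref{ass:logistic} and~\ref{ass:gpmm} hold, and let $b_m=\logit(p_\star)/F_{v_m}^{-1}(p_\star)$. For every pattern $m$ and every $x$,
\begin{align}
\big|\eta_m^\star(x)-\sigma\big(b_m\,t_m(x)\big)\big|&\le\dG,\label{eq:main1}\\
\Big|\eta_m^\star(x)-\sigma\Big(\frac{t_m(x)}{\sqrt{1+\lambda_\star v_m}}\Big)\Big|&\le\gamma\,v_m.\label{eq:main2}
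\end{align}
Thus $\mathcal E_m\le\min(\dG,\gamma v_m)$. Both constants are optimal: if $\alpha_m\neq0$, then $\mathcal E_m=\Delta(F_{v_m})$, and the function $v\mapsto\Delta(F_v)$ is nondecreasing, with
\[
\lim_{v\to\infty}\Delta(F_v)=\dG,\qquad\lim_{v\to0}\frac{\Delta(F_v)}{v}=\gamma>0.
\]
\end{theorem}

The proof is in Appendix~\ref{app:gauss}. Its main step shows that adding Gaussian noise to $L$ moves the shape of the distribution monotonically from logistic to normal. Once the curves are scaled to agree at one quantile, $F_v$ lies between the logistic and the probit curve everywhere. The gap between these two curves is therefore paid only once.

Monotonicity and the two limits show that $\Delta(F_v)$ is bounded above and below by positive constant multiples of $\min(v,1)$. To reach $\dG$, one has to change the slope used by \citet{muller2025}, as the next result shows.

\begin{proposition}\label{prop:mackay}
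Under Assumptions~\ref{ass:logistic} and~\ref{ass:gpmm}, for every $m$ and $x$,
\[
\Big|\eta_m^\star(x)-\sigma\Big(\frac{t_m(x)}{\sqrt{1+(\pi/8)v_m}}\Big)\Big|\le\|\varepsilon\|_\infty\simeq0.0177,
\]
and no smaller constant is valid for this predictor.
\end{proposition}

This removes the factor $2$ from their theorem. It also proves the value $0.018$ quoted in their discussion, and agrees with the figure reported by \citet{crooks2013}. The proof is in Appendix~\ref{app:mackay}.

\subsection{Beyond Normality: Log-Concave Residuals}

We call a law on $\R$ log-concave if it has a log-concave density or is a point mass. Let $\dU\simeq0.056$ and $\dE\simeq0.098$ be the values of $\Delta$ at the uniform and exponential distribution functions.

\begin{theorem}\label{th:lc}
Suppose that Assumptions~\ref{ass:logistic} and~\ref{ass:res} hold, and fix a pattern $m$.
\begin{enumerate}
\item[(i)] If $W_m$ is log-concave, then $\mathcal E_m\le\dE\le0.1$.
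\item[(ii)] If $W_m$ is log-concave and symmetric, then $\mathcal E_m\le\dU$.
\item[(iii)] Whatever the law of $W_m$, $\mathcal E_m\le1/3$.
\end{enumerate}
None of the constants $\dE$, $\dU$ and $1/3$ can be lowered.
\end{theorem}

The proof is in Appendix~\ref{app:lc}. The theorem places no condition on the law of the observed inputs or on the scale of the residual.

As an application, let the pairs $(X_j,M_j)$ be independent. Suppose that the density of each $X_j$ and each function $x\mapsto\P[M_j=1\mid X_j=x]$ are log-concave. This allows a constant probability of missingness, logistic self-masking, and censoring at a detection limit. Given $M=m$, the coordinates remain independent and the missing ones are log-concave. Convolution preserves log-concavity \citep{prekopa1973}, so part (i) applies to every pattern.

\subsection{The Fitted Estimator}

We now turn to $\bar\eta_m$. If $v_m=0$ or $\alpha_m=0$, then $\eta_m^\star$ is itself logistic and $\bar\eta_m=\eta_m^\star$. In all other cases, the behavior of PbP depends on the class proportion $\rho_m=\P[Y=1\mid M=m]$. Let
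\[
\dP=\sup_t\big|\Phi(t)-\sigma(\pi t/\sqrt3)\big|\simeq0.0227
\]
be the uniform distance between the normal and logistic laws of unit variance.

\begin{theorem}\label{th:fit}
Suppose that Assumptions~\ref{ass:logistic} and~\ref{ass:gpmm} hold, and fix a pattern with $v_m>0$ and $\alpha_m\ne0$.
\begin{enumerate}
\item[(i)] The Bayes classifier predicts $1$ on $\{t_m\ge0\}$, whereas $\{\bar\eta_m\ge1/2\}=\{t_m\ge s_m\}$, where $s_m$ has the sign of $\rho_m-1/2$. The excess misclassification risk of $\widehat\eta_m$ on the pattern converges almost surely, and its limit is zero if and only if $\rho_m=1/2$.
\item[(ii)] If $\rho_m=1/2$, then $\sup_x|\bar\eta_m(x)-\eta_m^\star(x)|\le\dP$, and this constant is optimal.
\item[(iii)] Without a restriction on $\rho_m$, the supremum of $\sup_x|\bar\eta_m(x)-\eta_m^\star(x)|$ over all such models equals $1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:fit}. By part (i), PbP is Bayes consistent for classification under a GPMM exactly when every misspecified pattern has balanced classes. Otherwise it enlarges the region assigned to the minority class. The MCAR Gaussian experiment of \citet{muller2025} has centered inputs and no intercept, so it is balanced. This accounts for the vanishing excess misclassification that they observe there.

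Part (iii) shows that a uniform bound for the best logistic predictor does not pass to the fitted one. On average over the inputs, however, a guarantee holds for all class proportions. Let $\kl(p,r)=p\log\frac pr+(1-p)\log\frac{1-p}{1-r}$ and
\[
\kG=\inf_{c>0}\ \sup_t\ \kl\big(\Phi(t),\sigma(ct)\big)\simeq0.00145.
\]

\begin{theorem}\label{th:kl}
Suppose that Assumptions~\ref{ass:logistic} and~\ref{ass:res} hold, that $W_m$ is Gaussian, and that $\Xo$ has a finite invertible covariance matrix given $M=m$. Then the excess log-loss of $\widehat\eta_m$ on pattern $m$ converges almost surely to
\[
\E\big[\kl\big(\eta_m^\star(\Xo),\bar\eta_m(\Xo)\big)\,\big|\,M=m\big]\le\kG.
\]
Under these hypotheses the constant $\kG$ is optimal.
\end{theorem}

The proof is in Appendix~\ref{app:kl}. By Pinsker's inequality, the root mean squared error of $\bar\eta_m$ is at most $\sqrt{\kG/2}\simeq0.027$. These bounds hold for every GPMM. Our proof of optimality uses non-Gaussian observed inputs, so we do not claim that $\kG$ is optimal within the GPMM class.

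\subsection{Extremal Examples in a 2-Dimensional Setting}
\label{sec:2d}

All the constants are approached in a model of the kind that \citet{muller2025} use for illustration:
\begin{equation}\label{eq:2d}
X_1,X_2\text{ independent},\qquad M=(0,1)\text{ almost surely},\qquad\P[Y=1\mid X]=\sigma(X_1-X_2).
\end{equation}
Here $t_m(x)=x$ and $W_m=X_2$. Letting the scale of $X_2$ grow yields $\dG$, $\dU$, $\dE$ and $1/3$ when $X_2$ is respectively Gaussian, uniform, exponential, and a multiple of a Bernoulli$(1/3)$ variable. \citet{muller2025} observed numerically that an exponential missing input degrades the approximation. Theorem~\ref{th:lc} shows that no log-concave family is worse, and that even this one costs at most $0.1$.

\section{Conclusion}

We determined the worst-case error of a logistic predictor on a missingness pattern, for Gaussian residuals and for three larger classes. We also showed that the fitted PbP estimator needs its own analysis. Under a GPMM it is always accurate on average, while class balance decides whether a misspecified pattern is classified optimally. Our results for the fitted estimator concern its large-sample limit. They do not give finite-sample rates, or the worst uniform error at a fixed class proportion other than $1/2$.

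\appendix
\section{Proofs}
\label{app:proofs}

Let $D(p,r)$ stand for either $|p-r|$ or $\kl(p,r)$, and set
\[
\Delta_D(H)=\inf_{a,b}\ \sup_tD\big(H(t),\sigma(a+bt)\big).
\]
This quantity does not change when $H$ is shifted or rescaled. Both losses satisfy $D(1-p,1-r)=D(p,r)$, and both increase as $r$ moves away from $p$. Consequently,
\begin{equation}\label{eq:between}
D(p,\sigma(\ell))\le\max\{D(p,\sigma(\ell_1)),D(p,\sigma(\ell_2))\}\quad\text{whenever $\ell$ lies between $\ell_1$ and $\ell_2$.}
\end{equation}
We put $F_\infty=\Phi$, and write $f_v=F_v'$ and $q_v=F_v^{-1}$ for $v\in[0,\infty]$. In particular $q_0=\logit$. We also put $c_0=\sqrt{8/\pi}$ and $c_1=\pi/\sqrt3$, so that $\mathrm{Var}(L)=c_1^2$.

We use the following result of \citet{andrews1974} and \citet{stefanski1991}: $L$ has the law of $\sqrt V Z$ for a positive, nonconstant variable $V$ independent of $Z$. It follows that
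\begin{equation}\label{eq:mixture}
F_v(t)=\E\big[\Phi\big(t/\sqrt{V+v}\big)\big]\quad(0\le v<\infty),\qquad\E[V]=c_1^2.
\end{equation}

\begin{lemma}\label{lem:basic}
(a) If $H(-t)=1-H(t)$ for all $t$, the infimum defining $\Delta_D(H)$ may be restricted to $a=0$ and $b\ge0$.

(b) If distribution functions $H^{(n)}$ converge pointwise to a continuous distribution function $H$, then $\liminf_n\Delta_D(H^{(n)})\ge\Delta_D(H)$.
\end{lemma}

\begin{proof}
(a) By symmetry, $(a,b)$ and $(-a,b)$ have the same error. By \eqref{eq:between}, $(0,b)$ is no worse. If $b<0$, then $1/2$ lies between $H(t)$ and $\sigma(bt)$, so $(0,0)$ is no worse than $(0,b)$.

(b) The convergence is uniform because $H$ is continuous, which settles the absolute loss. For $\kl$, pass to a subsequence realizing the lower limit, and choose $(a_n,b_n)$ with error at most $\Delta_{\kl}(H^{(n)})+1/n\le\log2+1$. At each $t$ with $0<H(t)<1$, the sequence $a_n+b_nt$ is then bounded. Using two such points, we extract a limit $(a,b)$. By continuity, $\kl(H(t),\sigma(a+bt))\le\liminf_n\Delta_{\kl}(H^{(n)})$ for every $t$.
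\end{proof}

By part (a), $\Delta(\Phi)=\dG$ and $\Delta_{\kl}(\Phi)=\kG$. The next lemma says that the laws of $|L+\sqrt vZ|$ decrease with $v$ in the star order.

\begin{lemma}\label{lem:star}
For $0\le u<v\le\infty$, the ratio $q_v/q_u$ is strictly decreasing on $(1/2,1)$.
\end{lemma}

\begin{proof}
Let $0<v<\infty$. By \eqref{eq:mixture}, $f_v(t)=k_v(t^2)$ with
\[
k_v(y)=\E\Big[(2\pi(V+v))^{-1/2}\exp\Big(-\frac{y}{2(V+v)}\Big)\Big].
\]
The function $(\log k_v)''$ is the variance of $1/(2(V+v))$ under a law equivalent to the original one. It is therefore positive. Differentiating $F_v(q_v(p))=p$ and using the heat equation $\partial_vF_v=f_v'/2$ gives, for $p>1/2$,
\[
\partial_v\log q_v(p)=-\frac{f_v'(q_v(p))}{2q_v(p)f_v(q_v(p))}=-(\log k_v)'\big(q_v(p)^2\big).
\]
The right-hand side is strictly decreasing in $p$. Hence, for $1/2<p<p'<1$, the ratio $q_v(p')/q_v(p)$ is strictly decreasing in $v\in(0,\infty)$. This extends to $v\in[0,\infty]$, because $q_v\to q_0$ as $v\to0$ and $q_v/\sqrt v\to q_\infty$ as $v\to\infty$. Rearranging $q_v(p')/q_v(p)<q_u(p')/q_u(p)$ proves the claim.
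\end{proof}

\begin{lemma}\label{lem:common}
Let $A$ be nondecreasing and $B$ nonincreasing on $(1/2,1)$. Some number $b$ lies between $A(p)$ and $B(p)$ for every $p$. If $A$ and $B$ agree at a point, or have the same limit at $1/2$, then $b$ is that common value.
\end{lemma}

\begin{proof}
Let $I_p$ be the closed interval with endpoints $A(p)$ and $B(p)$. For $p<p'$,
\[
\min I_p\le A(p)\le A(p')\le\max I_{p'},\qquad\min I_{p'}\le B(p')\le B(p)\le\max I_p.
\]
Hence $b=\sup_p\min I_p$ belongs to every $I_p$. The last claim follows at once.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $0\le u<v\le\infty$ and $c\ge0$. There is $b\ge0$ such that
\begin{equation}\label{eq:compare}
\sup_tD\big(F_u(t),\sigma(bt)\big)\le\sup_tD\big(F_v(t),\sigma(ct)\big).
\end{equation}
If $cq_v(p_0)=q_0(p_0)$ for some $p_0>1/2$, one may take $b=q_0(p_0)/q_u(p_0)$. If $v=\infty$ and $c=c_0$, one may take $b=4f_u(0)$. Moreover, $v\mapsto\Delta_D(F_v)$ is nondecreasing on $[0,\infty]$ and tends to $\Delta_D(\Phi)$ as $v\to\infty$.
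\end{lemma}

\begin{proof}
By Lemma~\ref{lem:star}, we may apply Lemma~\ref{lem:common} to $A=q_0/q_u$ and $B=cq_v/q_u$. We obtain $b\ge0$ such that $bq_u(p)$ lies between $q_0(p)$ and $cq_v(p)$ for $p>1/2$, and by symmetry for all $p\in(0,1)$. Since $\sigma(q_0(p))=p$, inequality \eqref{eq:between} gives
\[
D\big(p,\sigma(bq_u(p))\big)\le D\big(p,\sigma(cq_v(p))\big).
\]
Taking suprema over $p$ proves \eqref{eq:compare}. In the first special case, $A(p_0)=B(p_0)$. In the second, $A$ and $B$ both tend to $4f_u(0)$ at $1/2$, because $q_v(p)\sim(p-1/2)/f_v(0)$, $f_0(0)=1/4$ and $f_\infty(0)=c_0/4$.

Monotonicity follows from \eqref{eq:compare} and Lemma~\ref{lem:basic}(a). The limit then follows from Lemma~\ref{lem:basic}(b), since $F_v(\sqrt v\,t)\to\Phi(t)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:gauss}}
\label{app:gauss}

Apply Lemma~\ref{lem:compare} with $u=v_m$, $v=\infty$, $c=c_\star$ and $p_0=p_\star$. Together with \eqref{eq:bayes}, this gives \eqref{eq:main1}. The same lemma gives the monotonicity of $\Delta(F_v)$ and its limit $\dG$. The identity $\mathcal E_m=\Delta(F_{v_m})$ is \eqref{eq:reduction}.

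For \eqref{eq:main2}, note that $\sigma''(t)=-\sigma'(t)\tanh(t/2)$. A negative $\lambda$ is thus worse than $\lambda=0$ in the definition of $\gamma$, so $\lambda_\star\ge0$. Also $\gamma>0$, because $\tanh$ is not linear. We use the standard interpolation along the heat flow. Fix $t$ and $v>0$, and for $u\in[0,v]$ set
\[
b(u)=(1+\lambda_\star u)^{-1/2},\qquad\xi_u=b(u)\big(t+\sqrt{v-u}\,Z\big),\qquad g(u)=\E[\sigma(\xi_u)].
\]
Then $g(0)=F_v(t)$ and $g(v)=\sigma(b(v)t)$. Since $b'(u)=-\lambda_\star b(u)^3/2$, Gaussian integration by parts gives, for $0<u<v$,
\[
g'(u)=-\frac{b(u)^2}{2}\,\E\big[\lambda_\star\xi_u\sigma'(\xi_u)+\sigma''(\xi_u)\big].
\]
Hence $|g'|\le\gamma$, which proves \eqref{eq:main2} and $\Delta(F_v)\le\gamma v$.

It remains to bound $\Delta(F_v)$ from below as $v\to0$. By Lemma~\ref{lem:basic}(a), choose $b$ with
\[
\sup_t|F_v(t)-\sigma(bt)|\le\Delta(F_v)+v^2=O(v).
\]
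Since $\sigma^{(4)}$ is bounded, $F_v=\sigma+v\sigma''/2+O(v^2)$ uniformly. Evaluating at $t=1$ gives $\sigma(b)-\sigma(1)=O(v)$, so $b=1-\lambda v/2$ with $\lambda=O(1)$. Since $t^2\sigma''(t)$ is bounded, Taylor expansion in $b$ yields
\[
F_v(t)-\sigma(bt)=\frac v2\big(\sigma''(t)+\lambda t\sigma'(t)\big)+O(v^2)
\]
uniformly in $t$. Therefore $\Delta(F_v)\ge\gamma v-O(v^2)$. \qed

\subsection{Proof of Proposition~\ref{prop:mackay}}
\label{app:mackay}

We use the decomposition of \citet{muller2025} and keep track of the signs. The case $v=0$ is trivial, so let $v>0$ and $y=t/\sqrt{c_0^2+v}$. The logistic predictor in the statement is $\sigma(c_0y)$, with $t=t_m(x)$. Since $\E[\Phi((t+\sqrt vZ)/c_0)]=\Phi(y)$,
\begin{equation}\label{eq:mackay}
F_v(t)-\sigma(c_0y)=\varepsilon(y)-\E\big[\varepsilon\big((t+\sqrt vZ)/c_0\big)\big].
\end{equation}
By Lemma~\ref{lem:star}, $q_0/q_\infty$ increases from its limit $c_0$ at $1/2$. Hence the odd function $\varepsilon$ is nonnegative on $[0,\infty)$. For $t\ge0$ and $s>0$, the density of $t+\sqrt vZ$ is at least as large at $s$ as at $-s$. Both terms on the right of \eqref{eq:mackay} therefore lie in $[0,\|\varepsilon\|_\infty]$, which bounds their difference. Negative $t$ follow by symmetry. For fixed $y$ and $v\to\infty$, the left-hand side tends to $\varepsilon(y)$, so the constant is optimal in model \eqref{eq:2d}. \qed

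\subsection{Proof of Theorem~\ref{th:lc}}
\label{app:lc}

Write $H=H_m$, which is continuous and strictly increasing. By \eqref{eq:reduction}, it suffices to bound $\Delta(H)$. If $W_m$ is log-concave, then $L+W_m$ has a log-concave density, and so $H$ and $1-H$ are log-concave functions \citep{prekopa1973}.

\paragraph{The exponential law}
We first check that $\dE\le0.1$, using $a=-\log9$ and $b=8/3$. For $t\le0$, the error is at most $\sigma(a)=0.1$. For $t>0$, put $u=e^{-t}$ and
\[
\psi_\pm(u)=\logit(u\pm0.1)-\tfrac83\log u.
\]
We need $\psi_+\ge\log9$ on $(0,0.9)$ and $\psi_-\le\log9$ on $(0.1,1]$, where $\log 9=2.197\ldots$. With $w=u\pm0.1$, the derivative $\psi_\pm'$ has the sign of $8w^2-5w\mp0.3$. Thus $\psi_+$ is smallest at $w=(5+\sqrt{34.6})/16$, where it exceeds $2.20$. The only interior local maximum of $\psi_-$ is at $w=(5-\sqrt{15.4})/16$, where it is below $2.15$. Finally, $\psi_-(1)=\log9$.

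\paragraph{Part (i)}
Let $(a,b)$ approximate the standard exponential distribution function with error $\delta<1/2$, which forces $b>0$. For all $p\in(0,1)$,
\[
\big|p-\sigma(a-b\log(1-p))\big|\le\delta,\qquad\big|p-\sigma(-a+b\log p)\big|\le\delta,
\]
where the second inequality is the first one applied to $1-p$. Define
\[
\ell_1=a-b\log(1-H),\qquad\ell_2=-a+b\log H.
\]
Then $\ell_1$ is convex, $\ell_2$ is concave, and $|H-\sigma(\ell_i)|\le\delta$ for $i=1,2$. By \eqref{eq:between}, it is enough to find an affine function $\ell$ that lies between $\ell_1$ and $\ell_2$ at every point.

If $\ell_1\ge\ell_2$ everywhere, take a line separating the epigraph of $\ell_1$ from the hypograph of $\ell_2$. Otherwise, $\ell_1-\ell_2=2a-b\log(H(1-H))$ is negative somewhere and tends to $+\infty$ at both ends, so it has zeros $t_1<t_2$. Let $\ell$ be the line through the two corresponding common points of the graphs. Convexity and concavity give $\ell_1\le\ell\le\ell_2$ on $[t_1,t_2]$, and $\ell_2\le\ell\le\ell_1$ elsewhere. In both cases $\Delta(H)\le\delta$. Taking the infimum over $(a,b)$ gives $\Delta(H)\le\dE$.

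\paragraph{Part (ii)}
After a shift, $H$ is symmetric about $0$. We place it between the uniform law on $[-1/2,1/2]$ and the Laplace law. For $p>1/2$, their quantile functions are $p-1/2$ and $Q(p)=-\log(2(1-p))$.

The Laplace law is the easier of the two to approximate. With $w=e^{-Q(p)/2}\in(0,1)$,
\[
\sigma\big(\tfrac32Q(p)\big)-p=\frac{w^2}{2}-\frac{w^3}{1+w^3}=\frac{w^2(1-w)(1-w-w^2)}{2(1+w^3)}.
\]
This is at most $w^2(1-w)^2/2\le1/32$. It is at least $-1/32$, because $2w^2\le1+w^3$ and $(1-w)(w^2+w-1)\le(1-w)(2w-1)\le1/8$. On the other hand, $\dU\ge1/20$ by Lemma~\ref{lem:basic}(a). Indeed, an error of at most $1/20$ at $t=1/2$ and $t=1/4$ would require both $e^{b/2}\ge19$ and $e^{b/4}\le4$.

Now let $\sigma(ct)$, with $c\ge0$, approximate the uniform distribution function with error $\delta\ge\dU$. On $[0,\infty)$, the function $-\log(2(1-H))$ is convex, $H-1/2$ is concave, and both vanish at $0$. Hence
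\[
A(p)=\frac{3Q(p)}{2H^{-1}(p)}\ \text{ is nondecreasing},\qquad B(p)=\frac{c(p-1/2)}{H^{-1}(p)}\ \text{ is nonincreasing}.
\]
Lemma~\ref{lem:common} and \eqref{eq:between} give $b$ such that $|p-\sigma(bH^{-1}(p))|\le\max(1/32,\delta)=\delta$ for all $p>1/2$. By symmetry $\Delta(H)\le\delta$, and so $\Delta(H)\le\dU$.

\paragraph{Part (iii)}
Take the logistic curve that agrees with $H$ at $H^{-1}(1/3)$ and $H^{-1}(2/3)$. These points cut $\R$ into three intervals. On each of them, both functions take values in the same interval of length $1/3$.

\paragraph{Optimality}
In model \eqref{eq:2d}, let $X_2=s\xi$ with $\xi$ exponential or uniform. As $s\to\infty$, $H(st)$ converges to the distribution function of $\xi$. Lemma~\ref{lem:basic}(b) and \eqref{eq:reduction} show that $\dE$ and $\dU$ are optimal.

For $\xi$ Bernoulli$(1/3)$, we have $H(t)=\frac23\sigma(t)+\frac13\sigma(t-s)$. Its values at $-\sqrt s$, $\sqrt s$ and $s/2$ tend to $0$, $2/3$ and $2/3$. Suppose that for every $s$ an affine function $\ell_s$ gives an error of at most $\delta<1/3$. Then
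\[
\limsup_{s\to\infty}\ell_s(-\sqrt s)\le\logit\delta<\logit(2/3-\delta)\le\liminf_{s\to\infty}\ell_s(\sqrt s).
\]
The slope of $\ell_s$ is thus at least a positive constant times $s^{-1/2}$, so $\ell_s(s/2)\to\infty$. The error at $s/2$ then tends to $1/3$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{th:fit}}
\label{app:fit}

The first lemma is the usual consistency argument for convex losses.

\begin{lemma}\label{lem:mle}
Suppose that Assumption~\ref{ass:logistic} holds and that $\Xo$ has a finite invertible covariance matrix given $M=m$. The population log-loss on pattern $m$ is a finite, strictly convex and coercive function of the coefficients. Almost surely, $\widehat\eta_m$ exists for large $n$ and its coefficients converge to the minimizer.
\end{lemma}

\begin{proof}
Work given $M=m$. For an affine function $\ell$ of $\Xo$, the loss is $\E[\log(1+e^\ell)-\eta_m^\star\ell]$. It is finite and strictly convex. It is at least $\E[\min(\eta_m^\star,1-\eta_m^\star)|\ell|]$, which is a norm on the coefficients because $0<\eta_m^\star<1$.

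By the strong law, the empirical losses converge almost surely at all rational coefficients. Finite convex functions that converge to finite limits on a dense set converge uniformly on compact sets \citep[Theorem~10.8]{rockafellar1970}. On any fixed sphere centered at the population minimizer, the empirical loss therefore eventually exceeds its value at the center. By convexity, its minimizers then exist and lie inside that sphere.
\end{proof}

\begin{lemma}\label{lem:var}
We have $\|\varepsilon\|_\infty<0.0225<\dP$. Moreover, if $U>0$ and $\E[U]=1$, then
\[
\sigma(c_1x)-\E\big[\Phi(x/\sqrt U)\big]\le\dP\qquad\text{for all }x>0.
\]
\end{lemma}

\begin{proof}
First, $\dP\ge\sigma(0.7c_1)-\Phi(0.7)>0.0226$. Next, for $t>0$, $\varepsilon'(t)$ has the sign of the decreasing function $2t^{-2}\log\cosh(c_0t/2)-1/2$, which vanishes in $(1.7,1.8)$. So $|\varepsilon|$ is largest at a critical point in this interval. As $\varepsilon(1.7)<0.018$ and $|\varepsilon''|\le1/2$, we get $\|\varepsilon\|_\infty<0.018+0.0025$.

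Write $\bar\Phi=1-\Phi$. The function $y^2\bar\Phi(y)$ is log-concave on $(0,\infty)$, with derivative $y(2\bar\Phi(y)-y\phi(y))$. This derivative is positive at $1.15$ and negative at $1.2$, so the maximizer $x_1$ lies between these points. Since $y^3\phi(y)$ increases on $(0,\sqrt3)$,
\begin{equation}\label{eq:tail}
\sup_{y>0}y^2\bar\Phi(y)=\tfrac12x_1^3\phi(x_1)\le\tfrac12(1.2)^3\phi(1.2)<0.168.
\end{equation}

Suppose that $x\le x_1$. We use the tangent-line method for moment problems. The function $h(u)=\bar\Phi(x/\sqrt u)$, with $h(0)=0$, is convex on $[0,x^2/3]$ and concave on $[x^2/3,\infty)$. The latter interval contains $1$, so the tangent at $u=1$ lies above $h$ on it. At $u=0$, this tangent equals $\bar\Phi(x)-x\phi(x)/2\ge0$. By convexity, it also lies above $h$ on $[0,x^2/3]$. Hence $\E[h(U)]\le h(1)$, and the quantity to be bounded is at most $\sigma(c_1x)-\Phi(x)\le\dP$.

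Suppose now that $x>x_1$, so that $y=c_1x>2$. By \eqref{eq:tail}, the quantity is at most
\[
\frac{0.168}{x^2}-\sigma(-y)\le\frac{0.555}{y^2}-\sigma(-y).
\]
It suffices to check that $k(y)+0.0225y^2\ge0.555$, where $k(y)=y^2\sigma(-y)$. This is clear for $y\ge5$. Since $k$ is log-concave, its minimum over an interval is at an endpoint, which gives the following lower bounds.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
Interval & $[2,2.5]$ & $[2.5,3]$ & $[3,3.5]$ & $[3.5,4]$ & $[4,4.5]$ & $[4.5,5]$\\
\midrule
$k(y)$ & $0.474$ & $0.426$ & $0.359$ & $0.287$ & $0.222$ & $0.167$\\
$0.0225y^2$ & $0.090$ & $0.140$ & $0.202$ & $0.275$ & $0.360$ & $0.455$\\
\bottomrule
\end{tabular}
\end{center}
Each column sums to more than $0.555$.
\end{proof}

We now prove the theorem. Work given $M=m$, and write $v=v_m$ and $T=t_m(\Xo)\sim\mathcal N(\mu,\tau^2)$, where $\tau>0$. Since $\rho_m=\E[F_v(T)]=F_{v+\tau^2}(\mu)$, the sign of $\rho_m-1/2$ is that of $\mu$.

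\paragraph{Reduction to one dimension}
This step is the argument of \citet{liduan1989}. If $\ell$ is an affine function of $\Xo$, then $\E[\ell\mid T]$ is affine in $T$. Since $\eta_m^\star(\Xo)=F_v(T)$, Jensen's inequality shows that replacing $\ell$ by $\E[\ell\mid T]$ does not increase the loss. By uniqueness, $\bar\eta_m=\sigma(\bar a+\bar b\,t_m)$, where $(\bar a,\bar b)$ minimizes
\[
R(a,b)=\E\big[\log(1+e^{a+bT})-(a+bT)F_v(T)\big].
\]
The equation $\nabla R=0$ gives $\mathrm{Cov}(T,\sigma(\bar a+\bar bT))=\mathrm{Cov}(T,F_v(T))>0$, so $\bar b>0$.

\paragraph{A single crossing}
Let $G_b(t)=F_v(t)-\sigma(bt)$, which is odd. For $t>0$, it has the sign of $r(t)-b$, where $r(t)=\logit(F_v(t))/t$. By Lemma~\ref{lem:star}, $r$ increases strictly from its limit $b_-=4f_v(0)$ at $0$.

Let $\varphi$ be the density of $T$, and put $w(t)=\varphi(t)+\varphi(-t)$. Let $b_0$ minimize $R(0,\cdot)$. Then
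\begin{equation}\label{eq:score}
\int_0^\infty t\,G_{b_0}(t)\,w(t)\,dt=0.
\end{equation}
Hence $b_0=r(t_0)>b_-$ for some $t_0>0$, and $G_{b_0}$ is negative on $(0,t_0)$ and positive on $(t_0,\infty)$. For a function $h$ making the integral finite, \eqref{eq:score} gives
\begin{equation}\label{eq:sign}
J(h):=\int_0^\infty h(t)\,t\,G_{b_0}(t)\,w(t)\,dt=\int_0^\infty\big(h(t)-h(t_0)\big)\,t\,G_{b_0}(t)\,w(t)\,dt.
\end{equation}
Thus $J(h)>0$ if $h$ is strictly increasing, and $J(h)<0$ if $h$ is strictly decreasing.

\paragraph{Part (i)}
Since $\varphi(t)-\varphi(-t)=w(t)\tanh(\mu t/\tau^2)$,
\[
\partial_aR(0,b_0)=-\E[G_{b_0}(T)]=-J(h),\qquad h(t)=\frac{\tanh(\mu t/\tau^2)}{t}.
\]
This $h$ is strictly decreasing if $\mu>0$, zero if $\mu=0$, and strictly increasing if $\mu<0$. So $\partial_aR(0,b_0)$ has the sign of $\mu$. If $\mu=0$, it follows that $(\bar a,\bar b)=(0,b_0)$. If $\mu\ne0$, convexity and $\partial_bR(0,b_0)=0$ give
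\[
0>R(\bar a,\bar b)-R(0,b_0)\ge\bar a\,\partial_aR(0,b_0).
\]
In all cases, $s_m=-\bar a/\bar b$ has the sign of $\mu$.

Since $\P[T=s_m]=0$, Lemma~\ref{lem:mle} and dominated convergence show that the excess misclassification risk converges almost surely to
\[
\E\big[\,|2F_v(T)-1|\;\mathbf 1\{T\text{ lies between }0\text{ and }s_m\}\big].
\]
This vanishes if and only if $s_m=0$.

\paragraph{Part (ii)}
Here $\mu=0$, so $\bar\eta_m=\sigma(b_0t_m)$ and $1/w$ is strictly increasing. A symmetric variable $\xi$ satisfies $\int_0^\infty t\,\P[\xi>t]\,dt=\E[\xi^2]/4$. Hence, for $b>0$,
\begin{equation}\label{eq:moment}
\int_0^\infty t\,G_b(t)\,dt=\frac14\Big(\frac{c_1^2}{b^2}-c_1^2-v\Big).
\end{equation}
By \eqref{eq:sign} with $h=1/w$, this integral is positive at $b=b_0$. Therefore
\[
b_-<b_0<b_+:=\frac{c_1}{\sqrt{c_1^2+v}}.
\]
Let $t>0$. Lemmas~\ref{lem:compare} and~\ref{lem:var} give $G_{b_0}(t)\le G_{b_-}(t)\le\|\varepsilon\|_\infty<\dP$. For the other side, put $x=t/\sqrt{c_1^2+v}$ and $U=(V+v)/(c_1^2+v)$. By \eqref{eq:mixture} and Lemma~\ref{lem:var},
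\[
-G_{b_0}(t)\le-G_{b_+}(t)=\sigma(c_1x)-\E\big[\Phi(x/\sqrt U)\big]\le\dP.
\]
As $G_{b_0}$ is odd, the bound follows.

For optimality, take $X_1\sim\mathcal N(0,\tau^2)$ and $X_2\sim\mathcal N(0,v)$ in model \eqref{eq:2d}. Equation \eqref{eq:score} reads $\int_0^\infty tG_{b_0}(t)e^{-t^2/(2\tau^2)}dt=0$, with $b_0\in[b_-,b_+]$. By dominated convergence and \eqref{eq:moment}, $b_0\to b_+$ as $\tau\to\infty$. Next, as $v\to\infty$,
\[
G_{b_+}\Big(x\sqrt{c_1^2+v}\Big)\to\Phi(x)-\sigma(c_1x)
\]
for every $x$. So no constant below $\dP$ is valid.

\paragraph{Part (iii)}
Take $X_1\sim\mathcal N(\mu,\tau^2)$ and $X_2\sim\mathcal N(0,v)$ in model \eqref{eq:2d}, and put $A=a+b\mu$. For $\tau>0$, Gaussian integration by parts shows that $\nabla R=0$ is equivalent to
\[
\E[\sigma(A+b\tau Z)]=\E[F_v(\mu+\tau Z)],\qquad b\,\E[\sigma'(A+b\tau Z)]=\E[f_v(\mu+\tau Z)].
\]
This system is smooth in $(A,b,\tau)$. At $\tau=0$, it has the solution $A=\logit F_v(\mu)$, $b=f_v(\mu)/\sigma'(A)$, with Jacobian determinant $\sigma'(A)^2>0$ in $(A,b)$. By the implicit function theorem and uniqueness for $\tau>0$, $(\bar a+\bar b\mu,\bar b)$ tends to this solution as $\tau\to0$.

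Set $\mu=y\sqrt v$, and let first $\tau\to0$ and then $v\to\infty$. At the input $\mu/4$, the Bayes probability tends to $\Phi(y/4)$. Since $\sqrt vf_v(y\sqrt v)=\E[\phi(y-L/\sqrt v)]\to\phi(y)$, the fitted logit at that input tends to
\[
\logit\Phi(y)-\frac34\,\frac{y\,\phi(y)}{\Phi(y)(1-\Phi(y))}.
\]
As $y\to\infty$, we have $1-\Phi(y)\sim\phi(y)/y$, so this expression equals $(\frac12-\frac34+o(1))y^2$. The fitted probability therefore tends to $0$, while the Bayes probability tends to $1$. \qed

\subsection{Proof of Theorem~\ref{th:kl}}
\label{app:kl}

After adjusting $\alpha_{0,m}$, we may assume that $W_m\sim\mathcal N(0,v)$. The excess log-loss of a predictor $\eta$ on the pattern is $\E[\kl(\eta_m^\star,\eta)\mid M=m]$. For logistic predictors it is continuous in the coefficients, so the convergence follows from Lemma~\ref{lem:mle}. The predictor $\bar\eta_m$ is at least as good as every $\sigma(a+b\,t_m)$. By \eqref{eq:bayes} and Lemma~\ref{lem:compare}, its excess log-loss is at most $\Delta_{\kl}(F_v)\le\kG$.

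For optimality, we use the usual separation proof of the minimax theorem. Fix $0<\kappa<\kG$. By Lemma~\ref{lem:compare}, there is a finite $v$ with $\Delta_{\kl}(F_v)>\kappa$. The functions
\[
h_t(a,b)=\kl\big(F_v(t),\sigma(a+bt)\big)
\]
are continuous and convex, and the closed sets $C_t=\{h_t\le\kappa\}$, $t\in\R$, have empty intersection. The set $C_0\cap C_1$ is compact because $0<F_v<1$. Hence finitely many sets $C_{t_1},\dots,C_{t_N}$ already have empty intersection. The convex set
\[
\{y\in\R^N:\ \text{for some }(a,b),\ y_i\ge h_{t_i}(a,b)\text{ for all }i\}
\]
is then disjoint from $(-\infty,\kappa]^N$. A separating hyperplane has a nonnegative normal vector $\nu$, which we normalize to sum to one. It satisfies
\[
\sum_{i=1}^N\nu_i\,h_{t_i}(a,b)\ge\kappa\qquad\text{for all }a,b.
\]
In model \eqref{eq:2d}, let $\P[X_1=t_i]=\nu_i$ and $X_2\sim\mathcal N(0,v)$. Since $\kappa>0$, the variable $X_1$ is not constant, so the hypotheses of the theorem hold. In this model, every logistic predictor has excess log-loss at least $\kappa$. \qed

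\end{document}
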